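\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,float,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\fR}{\mathfrak R}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\Xst}{\Xi_{\rm st}}
\newcommand{\Xtot}{\Xi_{\rm tot}}

\title{Which Variance Matters in Non-Stationary Bandits:\\
Minimax Regret for Every Symmetric Budget}
\author{Claude}
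\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise in a non-stationary bandit is described by an array of
variances, one for each round and arm. Existing regret bounds each fix one
summary of this array. We ask which of its features determine the minimax
dynamic regret, and answer for every convex, downward-closed variance
budget that is symmetric in rounds and in arms. Consider $A$ arms, $T$
rounds and mean variation at most $B$. Let $W$ be the largest total
variance that the budget allows. Let $Q_m$ be the largest variance it
allows along a \emph{staircase}, a path that divides the horizon evenly
among $\min\{m,A\}$ arms. For finite-variance rewards with means in
$[0,1]$, the minimax regret is, within a factor $O(\log^{5/2}T)$,
\[
 \min\Bigl\{T,\;A+\sqrt{AT}\min\{B,\sqrt B\}
 +\inf_{m\ge1}\bigl(BT/m+\sqrt{AmQ_m}\bigr)\Bigr\}.
\]
For rewards in $[0,1]$, it is the smaller of this quantity and
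$A+\sqrt{ABT}+\sqrt W+(WBT)^{1/3}$. The formula contains X.~Zhang's recent
rate for the envelope budget, and settles the dependence on $A$ for the
total-variance budget of Wei, Hong and Lu. A separate budget for each arm
produces a new term $(WB^2T^2)^{1/4}$. The upper bound learns a clipping
width for each arm across restarts, using a randomized audit whose cost is
comparable to the regret already incurred.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Noise can hide a good arm in two ways. Moderate noise on all arms makes
their means hard to separate. Noise on the good arm alone can put its whole
advantage into rare large payoffs, so that a typical sample looks like that
of a bad arm. The first mechanism spreads variance over the $T\times A$
array $(\sigma_{t,a}^2)$, and the second concentrates it along a path.
Different variance budgets charge these patterns differently.

Wei, Hong and Lu \cite{wei2016} constrain the total variance
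$\sum_{t,a}\sigma_{t,a}^2$. X.~Zhang \cite{zhang2026} constrains the
envelope, $\sum_t\max_a\sigma_{t,a}^2\le Q$, and proves that the minimax
regret under mean variation $B$ is, within one logarithm,
\begin{equation}
 \min\{T,\;A+D_B+\sqrt{AQ}+(AQBT)^{1/3}\},\qquad
 D_B=\sqrt{AT}\min\{B,\sqrt B\}.
 \label{eq:envelope}
\end{equation}
That paper warns against identifying the two conventions. There are also
two equally natural ones that exchange the roles of rounds and arms. One
can give each arm its own cumulative budget, or bound the sum of the arms'
peak variances. We ask what the minimax regret depends on when the shape of
the budget is allowed to vary.

\paragraph{One formula for all shapes.}
Let the variance array lie in a supplied set $\cV$ that is convex, downward
closed, and invariant under permuting rounds and permuting arms. Any
monotone norm with these symmetries defines such a set. Write $W$ for the
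largest total mass of an array in $\cV$. Write $Q_m$ for the largest mass
on a path that divides the rounds evenly among $\min\{m,A\}$ arms. Define
\begin{equation}
 \begin{gathered}
 M=\inf_{m\in\{1,2,\ldots\}}\Bigl\{\frac{BT}m+\sqrt{AmQ_m}\Bigr\},\\
 \Xst=A+D_B+M,\qquad
 \Xtot=A+\sqrt{ABT}+\sqrt W+(WBT)^{1/3}.
 \end{gathered}
 \label{eq:rates}
\end{equation}
Theorem~\ref{thm:main} shows that, up to logarithms, the minimax regret is
$\min\{T,\Xst,\Xtot\}$ for bounded rewards and $\min\{T,\Xst\}$ for
finite-variance rewards. No other feature of $\cV$ enters.

\paragraph{Four budgets with four rates.}
Table~\ref{tab:four} evaluates $M$ for the conventions above. With bounded
rewards, $T=A^3$ and $W=1/B=A^{6/5}$, their minimax regrets have orders
$A$, $A^{11/10}$, $A^{6/5}$ and $A^{4/3}$. For bounded rewards, such
differences occur only when $A/T<B<1$, inside the small-budget region
isolated in \cite{zhang2026}. For unbounded rewards they also occur outside
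this region.

\begin{table}[H]
\centering
\caption{Four budgets, scaled to allow the same total variance $W$. The
last two columns are exact up to universal constants.}
\label{tab:four}
\begin{tabular}{llll}
\toprule
Budget & Constraint & $Q_k$, $k\le A$ & $M$\\
\midrule
Envelope & $\sum_t\max_a\sigma_{t,a}^2\le W/A$ & $W/A$
 & $\sqrt W+(WBT)^{1/3}$\\
Peak & $\sum_a\max_t\sigma_{t,a}^2\le W/T$ & $W/k$
 & $\sqrt{AW}+(WBT)^{1/3}$\\
Per-arm & $\max_a\sum_t\sigma_{t,a}^2\le W/A$ & $kW/A$
 & $\sqrt W+\min\{(WB^2T^2)^{1/4},(AWBT)^{1/3}\}$\\
Total & $\sum_{t,a}\sigma_{t,a}^2\le W$ & $W$
 & $\sqrt{AW}+(AWBT)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Learning where to clip.}
The policy of \cite{zhang2026} clips all surviving arms at one fixed width.
The resulting bias includes a term proportional to the variance along the
path of best arms. That path need not be a staircase. It can stay on one
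noisy arm, and under the peak budget it then carries about $\min\{m,A\}$
times the mass $Q_m$. Widening the clip for every arm is too expensive, and
the arm that needs a wider clip is one the learner tends to overlook.

After each run of a base learner, we therefore audit a random sample of
arms at a random scale and nominate one arm for a wider clip. The nominee
need not be optimal. We prove that its \emph{expected} variance-to-width
ratio pays for the bias of the run. Widths grow with nominations, and the
nominated cells at each width level form a bounded number of staircases.

\paragraph{Proof roadmap.}
Section~\ref{sec:model} defines the budgets and records their elementary
properties. Section~\ref{sec:main} states the theorem and proves the upper
bounds, with Lemma~\ref{lem:nominee} as the central step.
Section~\ref{sec:implications} derives the special cases.
Appendix~\ref{app:lower} contains the lower bounds.

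\paragraph{Relation to prior work.}
The plan of calibrating, clipping and restarting is due to
\cite{zhang2026}, and we quote two lower bounds from that paper. The base
learner uses the hybrid regularizer of Bubeck, Cohen and Li
\cite{bubeck2018}, and $\Xtot$ is the rate one expects from restarting
their algorithm. The contributions here are the staircase term $M$, the
policy that attains it, and the proof that the resulting formula is
complete. Section~\ref{sec:related} gives further attributions.

\paragraph{Scope of the claims.}
The results concern expected regret against oblivious environments, with
both budgets supplied. For the envelope budget, the single logarithm in
\cite{zhang2026} is sharper than our factor $\log^{5/2}T$. Budgets that
single out particular arms or rounds are not characterized.

\section{Model and quantities}
\label{sec:model}
Fix $2\le A\le T$ and $B\in[0,T-1]$. An environment specifies in advance
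the laws of independent rewards $X_{t,a}$, with means $\mu_{t,a}\in[0,1]$
and finite variances $\sigma_{t,a}^2$. In the \emph{bounded model} the
rewards lie in $[0,1]$. In the \emph{finite-variance model} they may take
any real value. At round $t$ a randomized policy selects $a_t$ and sees
only $X_t=X_{t,a_t}$. Regret and mean variation are
\[
 R_T=\sum_{t=1}^T\bigl(\max_a\mu_{t,a}-\mu_{t,a_t}\bigr),\qquad
 \Delta=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty .
\]
We write $\Delta_I$ for the variation within an interval $I$. The letters
$c,C$ denote positive universal constants, and $\asymp$ denotes equality up
to such constants. Put $\ell=1+\log_2T$, so that $\ell\ge2$ and
$e^{-\ell}\le1/(2T)$.

\paragraph{Symmetric variance budgets.}
A \emph{symmetric budget} is a nonempty compact convex set
$\cV\subset[0,\infty)^{T\times A}$ that is invariant under permutations of
rounds and under permutations of arms, and that contains $v'$ whenever
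$0\le v'\le v\in\cV$. Let $\fR_{\rm bd}(\cV,B)$ and $\fR_{\rm fv}(\cV,B)$
be the minimax values of $\E[R_T]$ in the two models, over environments
with $(\sigma_{t,a}^2)\in\cV$ and $\Delta\le B$. The policy knows
$A,T,\cV,B$.

\paragraph{Total mass and staircase mass.}
For an integer $1\le k\le A$, a \emph{$k$-staircase} is a set
$E\subset[T]\times[A]$ that has at most one cell in each round, meets at
most $k$ arms, and has at most $\lfloor T/k\rfloor$ cells on each arm.
Define
\[
 W=\max_{v\in\cV}\sum_{t,a}v_{t,a},\qquad
 Q_k=\max_{v\in\cV}\ \max_{k\text{-staircases }E}\ \sum_{(t,a)\in E}v_{t,a},
\]
and set $Q_m=Q_A$ for $m>A$. In the bounded model we assume $W\le AT/4$.
This can always be arranged by intersecting $\cV$ with
$[0,1/4]^{T\times A}$, which removes no environment.

\begin{lemma}[Consequences of symmetry]
\label{lem:budget}
For all positive integers $j\le k$, we have $jQ_j\le3kQ_k$ and
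$W\le2AQ_k$. The budget contains the constant array with entries $W/(AT)$.
For $k\le A$, it contains $(Q_k/T)\ind_E$ for every $k$-staircase $E$.
\end{lemma}
\begin{proof}
The inequalities for $k>A$ follow from those for $k=A$ and the convention
$Q_k=Q_A$, so let $k\le A$. A $j$-staircase splits into at most
$\lceil2k/j\rceil\le3k/j$ sets that are $k$-staircases. This gives the
first inequality.

Every $k$-staircase extends to a \emph{full} one, with exactly
$k\lfloor T/k\rfloor\ge T/2$ cells. A uniformly random full staircase
contains each cell with probability at least $1/(2A)$, which gives
$W\le2AQ_k$.

Averaging a maximizer for $W$ over all permutations produces the constant
array. Any two full $k$-staircases differ by permutations, so each one
carries mass $Q_k$ under some $v\in\cV$. The permutations preserving that
staircase act transitively on its cells. Averaging $v$ over them gives an
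array in $\cV$ that is at least $Q_k/T$ on each cell. Downward closure
finishes the proof.
\end{proof}

\section{Minimax bounds for every symmetric budget}
\label{sec:main}

\begin{theorem}[Total mass and staircase mass determine the regret]
\label{thm:main}
For all $2\le A\le T$, all $B\in[0,T-1]$ and every symmetric budget $\cV$,
the quantities in \eqref{eq:rates} satisfy
\begin{align*}
 c\min\{T,\Xst\}&\le\fR_{\rm fv}(\cV,B)
 \le C\ell^{5/2}\min\{T,\Xst\},\\
 c\min\{T,\Xst,\Xtot\}&\le\fR_{\rm bd}(\cV,B)
 \le C\ell^{5/2}\min\{T,\Xst,\Xtot\}.
\end{align*}
The constants do not depend on $\cV$. Both upper bounds are attained by
Algorithm~\ref{alg:main}, tuned using only $A,T,B,W$ and $Q_1,\ldots,Q_A$.
\end{theorem}

For the upper bounds, fix an admissible environment and continue it after
round $T$ with deterministic rewards $\mu_{T,a}$. This adds no variance or
variation. Since instantaneous regret is nonnegative, we may let the policy
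finish the calibration or block in progress at round $T$.

We repeatedly clip rewards from above. Suppose $X$ has mean $\mu$ and
variance $\sigma^2$, and $Y=\min\{X,z\}$ with $z\ge\mu+w/4$ and $w>0$. Then
\begin{equation}
 0\le\mu-\E Y\le\sigma^2/w,\qquad
 |Y-x|\le|X-x|\quad\text{for every }x\le z.
 \label{eq:clip}
\end{equation}
The first bound follows from $(y-w/4)^+\le y^2/w$.

\subsection{Calibration at the cost of one arm's variance}
Call a set of arms $\cC$ and an interval $K$ a \emph{certificate of width}
$L$ if $K$ has length at most $L$ and, at every round $t$, the set $\cC$
contains all optimal arms and $\mu_{t,a}\in K$ for all $a\in\cC$.
Lemma~4.2 of \cite{zhang2026} obtains a similar guarantee at a cost
governed by the envelope, which can be as large as $AQ_1$. Random sampling
times allow us to use $Q_1$ instead.

\begin{lemma}[Randomized calibration]
\label{lem:calibration}
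Let $\min\{1,16B+1/T\}\le\kappa\le1$. There is a procedure of deterministic
duration that outputs a nonempty set $\cC$ and a closed interval $K$ with
the following property. On an event determined by its own history, of
probability at least $1-A\ell/T$, the output is a certificate of width
$\kappa$ and the regret is at most $C(A\ell+\ell^{3/2}\sqrt{AQ_1})$.
\end{lemma}
\begin{proof}
Start with $\cC=[A]$ and $K=[0,1]$. While $K=[x,x+L]$ has length
$L>\kappa$, run a phase with parameters
\[
 \tau=\bigl\lceil2048A\ell+46\sqrt{AQ_1\ell}/L\bigr\rceil,\qquad
 \lambda=\sqrt{A\ell/(Q_1+\tau L^2)}.
\]
Play $\tau$ independent uniform draws from $\cC$. With $\psi$ the
projection onto $[-1,1]$, and with sums taken over this phase, compute
\[
 \wh\mu_a=x+\frac{|\cC|}{\lambda\tau}
 \sum_t\ind\{a_t=a\}\,\psi\bigl(\lambda(X_t-x)\bigr),\qquad
 z=\max_{a\in\cC}\wh\mu_a .
\]
Keep the arms with $\wh\mu_a\ge z-L/4$, and set $K=[z-3L/8,z+L/8]$. Each
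phase halves $L$ and has $L>16B+1/T$, so there are at most $\ell$ phases.

Suppose a phase starts from a certificate. Since
$e^{\pm\psi(y)}\le1\pm y+y^2$, each $a\in\cC$ satisfies
\[
 \E\exp\bigl(\pm\ind\{a_t=a\}\psi(\lambda(X_t-x))\bigr)
 \le\exp\frac{\pm\lambda(\mu_{t,a}-x)+\lambda^2(\sigma_{t,a}^2+L^2)}{|\cC|}.
\]
The rounds are independent and $\sum_t\sigma_{t,a}^2\le Q_1$. By Markov's
inequality, with probability at least $1-2e^{-\ell}\ge1-1/T$,
\[
 \Bigl|\wh\mu_a-\frac1\tau\sum_t\mu_{t,a}\Bigr|
 \le\frac{\lambda(Q_1+\tau L^2)+A\ell/\lambda}{\tau}
 =\frac{2\sqrt{A\ell(Q_1+\tau L^2)}}\tau\le\frac L{16}.
\]
As $B\le L/16$, the estimate is then within $L/8$ of $\mu_{t,a}$ at every
round of the horizon. If this holds for all $a\in\cC$, every optimal arm is
kept and all means of kept arms lie in the new interval.

A union bound over arms and phases gives the stated probability. On this
event a phase costs at most $\tau L\le(2048A\ell+1)L+46\sqrt{AQ_1\ell}$.
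Summing over the phases proves the regret bound.
\end{proof}

\subsection{Restarts with learned clipping widths}
After calibration, Algorithm~\ref{alg:main} uses at most $m$ blocks. It
learns in the first half of each block and audits in the second half. Apart
from $(\cC,K)$, only the nomination counts pass from one block to the next.

\begin{algorithm}[tb]
\caption{Clipped restarts with a randomized audit}
\label{alg:main}
\textbf{Input:} $m\in[T]$, $\kappa$ as in Lemma~\ref{lem:calibration}, and
$\Gamma\ge24A\kappa$.

Run calibration to obtain $(\cC,K)$. Set $h=\lceil T/(2m)\rceil$,
$r=\lceil m/A\rceil$ and $N_a=0$ for $a\in\cC$. In each subsequent block of
$2h$ rounds, numbered $1,\ldots,2h$, do the following.
\begin{enumerate}[leftmargin=2em]
\item \emph{Set the widths.} Put
$w_a=\Gamma/|\cC|+(\Gamma/A)\lfloor N_a/r\rfloor$ and
$S=\sum_{a\in\cC}w_a$. Let $D_F$ be the Bregman divergence of
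$F(p)=\sum_{a\in\cC}(Sp_a\log p_a-w_a\log p_a)$.
\item \emph{Learn.} Put $p_{1,a}=w_a/S$ and choose $\theta_1\in K$. For
$t=1,\ldots,h$:
 \begin{enumerate}
 \item Play $a_t\sim p_t$. Put
 $y_t=\theta_t-\min\{X_t,\theta_t+w_{a_t}/2\}$ and
 $\wh y_{t,a}=\ind\{a_t=a\}y_t/p_{t,a}$.
 \item Let $p_{t+1}$ minimize $\langle p,\wh y_t\rangle+D_F(p,p_t)$ over
 distributions on $\cC$.
 \item Let $\theta_{t+1}$ be the projection of $(X_1+\cdots+X_t)/t$ onto $K$.
 \end{enumerate}
\item \emph{Create trials.} Draw $n$ and $d$ independently and uniformly
from the powers of two in $[1,T]$. Put $\theta=\theta_{h+1}$, $\omega=S/n$
and $q=1/(nd)$. Draw arms $\alpha_1,\ldots,\alpha_n$ independently from
$p_1$. Trial $j$ starts \emph{open} if $w_{\alpha_j}\le\omega$, and
\emph{closed} otherwise.
\item \emph{Audit.} For $t=h+1,\ldots,2h$, draw an independent label
$s_t\in\{0,\ldots,n\}$ with $\Prb(s_t=j)=q$ for each $j\ge1$.
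 \begin{enumerate}
 \item If $s_t$ is an open trial, play its arm and record
 $Y_t=\min\{X_t,\theta+\omega\}$ in that trial. Close the trial if its
 \emph{deficit}, the sum of $\theta-Y$ over its records, exceeds $8\omega$.
 \item Otherwise replay the arm $a_{t-h}$.
 \end{enumerate}
\item \emph{Nominate.} Among open trials with at least one record, take one
with the highest average record, and let $\wh a$ be its arm. If there is
none, take any $\wh a\in\cC$. Increase $N_{\wh a}$ by one.
\end{enumerate}
\end{algorithm}

Since $\sum_aN_a\le m\le rA$, every block has
\begin{equation}
 w_a\ge\Gamma/A\ge24\kappa,\qquad \Gamma\le S\le2\Gamma .
 \label{eq:widths}
\end{equation}
In the next three lemmas, fix a block $I$ and condition on a preceding
history in which $(\cC,K)$ is a certificate of width $\kappa$. Arms range
over $\cC$. Define
\begin{gather*}
 \bar\mu=\max_{t\in I,\,a}\mu_{t,a},\qquad
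 g_{t,a}=\bar\mu-\mu_{t,a}\in[0,\kappa],\qquad
 \delta_a=\min_{t\in I}g_{t,a},\\
 V_a=\sum_{t\in I}\sigma_{t,a}^2,\qquad
 \beta_a=V_a/w_a,\qquad W_I=\sum_aV_a .
\end{gather*}
The regret of arm $a$ at round $t$ is at most
$g_{t,a}\le\delta_a+\Delta_I$. The ratio $\beta_a$ bounds the total
clipping bias of arm $a$. We separate the costs of a block into
\begin{equation}
 e_I=S+W_I/S+h\Delta_I,\qquad
 \rho_0=\min\bigl\{h\kappa,\ \min_a(h\delta_a+\beta_a)\bigr\}.
 \label{eq:costs}
\end{equation}
All these quantities are deterministic under our conditioning. Note that
$\kappa\le e_I$ and $2\sqrt{W_I}\le e_I$.

Finally, let $G=\sum_{t\le h}g_{t,a_t}$ and
$Z=\max_{t\le h}|\sum_{s\le t}(X_s-\mu_{s,a_s})|$. Projection onto $K$ does
not increase the distance to $\bar\mu\in K$. Together with Doob's
inequality, this gives
\begin{equation}
 |\theta_{t+1}-\bar\mu|\le\min\{\kappa,(G+Z)/t\},\qquad
 \E Z\le2\sqrt{W_I}\le e_I .
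 \label{eq:level}
\end{equation}

\begin{lemma}[The learning half]
\label{lem:learn}
We have $\E G\le2\rho_0+C\ell e_I$. In the bounded model with $\kappa=1$,
we have $\E G\le C\ell e_I$.
\end{lemma}
\begin{proof}
Fix an arm $a^\circ$, and let $p^\circ$ mix the point mass on $a^\circ$
with $p_1$, giving $p_1$ weight $1/T$. The iterates have positive
coordinates, so the three-point identity gives
\[
 \langle p_t-p^\circ,\wh y_t\rangle
 =D_F(p^\circ,p_t)-D_F(p^\circ,p_{t+1})
 +\bigl[\langle p_t-p_{t+1},\wh y_t\rangle-D_F(p_{t+1},p_t)\bigr].
\]
Write $p=p_{t,a_t}$ and $w=w_{a_t}$. Keeping only coordinate $a_t$ of the
divergence bounds the bracket by $\sup_{x>0}\{(1-x)y_t-\phi(x)\}$, where
\[
 \phi(x)=Sp(x\log x-x+1)+w(x-1-\log x).
\]
For $x\ge2$ we have $\phi'(x)\ge w/2\ge-y_t$, so it suffices to consider
$x\le2$. There $\phi''\ge(Sp+w)/4$, and $\phi(1)=\phi'(1)=0$. The bracket
is thus at most $2y_t^2/(Sp+w)$.

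The entropy part of $D_F(p^\circ,p_1)$ is at most
$S\log(S/w_{a^\circ})\le S\log(2A)$. Since $p_{1,a}=w_a/S$, the barrier
part equals $\sum_aw_a\log(p_{1,a}/p^\circ_a)\le S\log T$. Hence
\begin{equation}
 \sum_{t\le h}\langle p_t-p^\circ,\wh y_t\rangle
 \le2S\ell+\sum_{t\le h}\frac{2y_t^2}{Sp_{t,a_t}+w_{a_t}} .
 \label{eq:omd}
\end{equation}

By \eqref{eq:clip}, the mean of $\wh y_{t,a}$ given the past is
$\theta_t-\bar\mu+g_{t,a}+b_{t,a}$, with
$0\le b_{t,a}\le\sigma_{t,a}^2/w_a$. The common term $\theta_t-\bar\mu$
cancels, and $\langle p_t,b_t\rangle\ge0$. The expectation of the left side
of \eqref{eq:omd} is therefore at least
\[
 \E G-(h\delta_{a^\circ}+h\Delta_I+\beta_{a^\circ})-(\kappa+W_I/S),
\]
where the last term accounts for the component $p_1/T$ of $p^\circ$.

For the right side, $y_t^2\le(\theta_t-X_t)^2$. Given the past and $a_t=a$,
its mean is at most $\sigma_{t,a}^2+2(\theta_t-\bar\mu)^2+2\kappa g_{t,a}$.
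Use the denominator $Sp_{t,a}$ for the first of these terms and
$w_a\ge24\kappa$ for the other two. By \eqref{eq:level} and the identity
$\int_0^\infty\min\{\kappa,x/t\}^2\,dt=2\kappa x$,
\[
 \sum_{t\le h}(\theta_t-\bar\mu)^2\le\kappa^2+2\kappa(G+Z).
\]
The last sum in \eqref{eq:omd} thus has expectation at most
\[
 \frac{2W_I}S+\frac{\E[\kappa^2+2\kappa(G+Z)+\kappa G]}{6\kappa}
 \le\frac12\E G+Ce_I .
\]
Rearranging gives $\E G\le2(h\delta_{a^\circ}+\beta_{a^\circ})+C\ell e_I$.
Since $a^\circ$ is arbitrary and $G\le h\kappa$, the first claim follows.

In the bounded model with $\kappa=1$, we have $K=[0,1]$ and $w_a\ge24$, so
no reward is clipped. Then $b_{t,a}=0$ and $\beta_{a^\circ}$ drops out.
Choose $a^\circ$ with $\delta_{a^\circ}=0$.
\end{proof}

\subsection{The audit pays for the clipping bias}

\begin{lemma}[Cost of the audit]
\label{lem:audit}
We have $\E\sum_{t=h+1}^{2h}g_{t,a_t}\le2\,\E G+Ce_I$.
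\end{lemma}
\begin{proof}
Replayed rounds contribute at most $G+h\Delta_I$. Let $\mathcal T$ be the
set of rounds in which a trial is played. Membership in $\mathcal T$ and
the played arm are decided before the reward is seen, and $Y_t\le X_t$.
Using \eqref{eq:level},
\[
 \E\sum_{t\in\mathcal T}g_{t,a_t}
 =\E\sum_{t\in\mathcal T}(\bar\mu-X_t)
 \le\E[G+Z]+\E\sum_{t\in\mathcal T}(\theta-Y_t).
\]
Before its last record, a trial has deficit at most $8\omega$. That record
adds at most $\kappa+|X_t-\mu_{t,a_t}|$, and $\kappa\le\omega$ because the
trial started open. By Cauchy--Schwarz over the $n$ trials,
\[
 \sum_{t\in\mathcal T}(\theta-Y_t)
 \le9S+\Bigl(n\sum_{t\in\mathcal T}(X_t-\mu_{t,a_t})^2\Bigr)^{1/2}.
\]
Given $n$ and $d$, the sum of squares has expectation at most
$nq\sum_{a:\,w_a\le S/n}(w_a/S)V_a\le qW_I$. As $nq\le1$, the square root
has expectation at most $\sqrt{W_I}$.
\end{proof}

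It remains to pay for $\rho_0$. If $\rho_0$ is large, then every arm with a
small gap has a large ratio $\beta_a$, so any arm that does well in the
audit is a useful nominee. If arms rarely do well, then the best arm is
usually nominated when it is sampled. Its large ratio compensates for the
small probability of sampling it.

\begin{lemma}[The nominee carries enough variance]
\label{lem:nominee}
We have $\rho_0\le128\,\ell e_I+320\,\ell^3\,\E[\beta_{\wh a}]$.
\end{lemma}
\begin{proof}
Assume $\rho_0>128\ell e_I$. Let $\star$ be an arm with $\delta_\star=0$,
so that $\beta_\star\ge\rho_0$.

\emph{Step 1: a favorable scale.}
Choose powers of two $d$ and $n$ such that, with $\rho=dS$,
\[
 \frac{\rho_0}{64\ell}<\rho\le\frac{\rho_0}{32\ell},\qquad
 \frac{S\rho}{2V_\star}<n\le\frac{S\rho}{V_\star}.
\]
Then $\rho>2e_I$, which gives $d\ge1$ and $S\rho/V_\star\ge1$, hence
$n\ge1$. Also $d\le h\kappa/S\le T$, and
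$n\le(S/w_\star)(\rho/\beta_\star)\le A\le T$. The algorithm therefore
draws this pair with probability at least $\ell^{-2}$. Condition on that
draw. We have
\begin{equation}
 q=\omega/\rho,\qquad
 \omega\ge V_\star/\rho\ge w_\star\ge24\kappa,\qquad
 \rho\ge\max\{4\sqrt{W_I},\,h\Delta_I\},\qquad
 \rho_0\ge64\rho .
 \label{eq:scale}
\end{equation}

Put $u=\bar\mu-\rho_0/(2h)$ and $Y_{t,a}=\min\{X_{t,a},\theta+\omega\}$.
Say that trial $j$ \emph{passes} if it is open at the end and
\[
 \sum_{t>h}\ind\{s_t=j\}(Y_{t,\alpha_j}-u)>0 .
\]
A trial that is open at the end has recorded every round with its label, so
it passes exactly when it has a record and its average exceeds $u$. In
particular, if any trial passes, then the nominee is the arm of a passing
trial.

\emph{Step 2: arms with a small ratio rarely pass.}
Condition on the first half and on $\alpha_j=a$, where $\beta_a\le\rho$.
We may assume $w_a\le\omega$, since otherwise the trial starts closed. By
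\eqref{eq:costs}, $h\delta_a\ge\rho_0-\rho\ge3\rho_0/4$. Thus
$\gamma_t=u-\mu_{t,a}$ lies in $[\rho_0/(4h),\kappa]$ for all $t\in I$.

Since $|\theta-u|\le3\kappa/2\le\omega$, we have $Y_{t,a}-u\le2\omega$ and
$|Y_{t,a}-u|\le|X_{t,a}-u|$. The inequality $e^x\le1+x+x^2$ for $x\le1$
yields
\[
 \E\exp\Bigl(\frac{Y_{t,a}-u}{2\omega}\Bigr)-1
 \le-\frac{\gamma_t}{2\omega}+\frac{\sigma_{t,a}^2+\gamma_t^2}{4\omega^2}
 \le-\frac{\rho_0}{16h\omega}+\frac{\sigma_{t,a}^2}{4\omega^2}.
\]
The labels and rewards of the $h$ audit rounds are independent. By Markov's
inequality, trial $j$ passes with probability at most
\[
 \exp\Bigl(-\frac{q\rho_0}{16\omega}+\frac{qV_a}{4\omega^2}\Bigr)
 =\exp\Bigl(-\frac{\rho_0}{16\rho}+\frac{V_a}{4\omega\rho}\Bigr)
 \le e^{1/4-2\ell}\le\frac1{8T}.
\]
Let $P$ be the probability that some trial passes, conditional only on the
history before the block and on $(n,d)$. A union bound over the $n\le T$
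trials gives
\begin{equation}
 \E[\beta_{\wh a}\mid n,d]\ge\rho\,(P-1/8).
 \label{eq:often}
\end{equation}

\emph{Step 3: the best arm usually passes when sampled.}
Condition on $\alpha_j=\star$. The trial starts open by \eqref{eq:scale}.
Let $H$ count the rounds with label $j$, and put
$\xi_t=\ind\{s_t=j\}(Y_{t,\star}-\mu_{t,\star})$. Each of the following
events fails with probability at most $1/16$.
\begin{enumerate}[label=(\roman*)]
\item $\theta\le\bar\mu+\rho/h$. Failure requires
$\sum_{t\le h}(X_t-\mu_{t,a_t})>\rho$, and this martingale has second
moment at most $W_I\le\rho^2/16$.
\item $qh/2\le H\le3qh/2$. The count is binomial with mean
$qh=\omega h/\rho\ge\rho_0/\rho\ge64$, so Chebyshev's inequality applies.
\item Every partial sum of the $\xi_t$ is at least $-5\omega$. Given the
first half, the $\xi_t$ are independent. By \eqref{eq:clip} and
\eqref{eq:scale}, every partial sum of their means is at least
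$-qV_\star/\omega\ge-\omega$, and their variances sum to at most
$qV_\star\le\omega^2$. Apply Kolmogorov's maximal inequality at $4\omega$.
\end{enumerate}
When all three hold, the deficit is always at most
\[
 H(\rho/h+\Delta_I)+5\omega\le3q\rho+5\omega=8\omega,
\]
so the trial stays open. Moreover,
\[
 \sum_{t>h}\ind\{s_t=j\}(Y_{t,\star}-u)
 \ge H\Bigl(\frac{\rho_0}{2h}-\Delta_I\Bigr)-5\omega
 \ge\frac{31q\rho}2-5\omega>0 .
\]
Hence trial $j$ passes with conditional probability at least $3/4$.

\emph{Step 4: competition between trials.}
Whether some trial other than $j$ passes is determined by the first half,
the labels, the reward table and the arms $\alpha_i$ with $i\ne j$. This
event is independent of $\alpha_j$ and has probability at most $P$. So,
with probability at least $(w_\star/S)(3/4-P)$, we have $\alpha_j=\star$
and trial $j$ is the only one to pass. These events are disjoint for
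different $j$, and each forces $\wh a=\star$. Therefore
\begin{equation}
 \E[\beta_{\wh a}\mid n,d]\ge\frac{nV_\star}S\,(3/4-P).
 \label{eq:rarely}
\end{equation}
Use \eqref{eq:often} if $P\ge1/3$. Otherwise use \eqref{eq:rarely} and
$nV_\star/S>\rho/2$. In both cases the conditional expectation is at least
$5\rho/24\ge\rho_0/(320\ell)$. The favorable pair $(n,d)$ has probability
at least $\ell^{-2}$, which proves the lemma.
\end{proof}

\subsection{Completing the upper bound}
We now index the block quantities by $I$. The sum of the nominees' ratios
is bounded for every possible sequence of nominations.

\begin{lemma}[Nominations form staircases]
\label{lem:count}
On every trajectory, $\sum_I\beta_{I,\wh a_I}\le12\,\ell AQ_m/\Gamma$.
\end{lemma}
\begin{proof}
Assign block $I$ the level $i=1+\lfloor N_{\wh a_I}/r\rfloor$, using the
count at the start of the block. Then $i\le A$, and the nominee has width
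at least $i\Gamma/A$.

Put $k=\min\{m,A\}$, and consider the cells $(t,\wh a_I)$ with
$t\in I\cap[T]$, over all blocks of one level. There is at most one cell in
each round, and at most $k$ arms occur. An arm is nominated at most $r$
times at a given level. Since $2h\le3T/m$ and $r\le2m/k$, it has at most
$6T/k\le12\lfloor T/k\rfloor$ of these cells. The cells thus split into
twelve $k$-staircases and carry variance at most $12Q_m$. Sum over the
levels, using $\sum_{i\le A}1/i\le\ell$.
\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:main}]
Failure of calibration contributes at most $A\ell$ to the expected regret.
After a successful calibration, Lemmas~\ref{lem:learn}--\ref{lem:nominee}
bound the conditional expected regret of each block by
$C(\ell e_I+\ell^3\E[\beta_{I,\wh a_I}])$. By \eqref{eq:widths},
\[
 \sum_Ie_I\le2m\Gamma+W/\Gamma+2BT/m .
\]
The tower property and Lemmas~\ref{lem:calibration} and \ref{lem:count} give
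\begin{equation}
 \E[R_T]\le C\Bigl(A\ell+\ell^{3/2}\sqrt{AQ_1}
 +\ell\Bigl(m\Gamma+\frac W\Gamma+\frac{BT}m\Bigr)
 +\ell^4\frac{AQ_m}\Gamma\Bigr).
 \label{eq:master}
\end{equation}

\emph{The staircase rate.} Take $\kappa=\min\{1,16B+1/T\}$ and
$\Gamma=24A\kappa+\ell^{3/2}\sqrt{AQ_m/m}$. Lemma~\ref{lem:budget} gives
$Q_1\le3mQ_m$ and $W\le2AQ_m$. Also $m\kappa\le1+16m\min\{B,1\}$. Thus
\eqref{eq:master} becomes
\[
 \E[R_T]\le C\ell^{5/2}\bigl(A+Am\min\{B,1\}+BT/m+\sqrt{AmQ_m}\bigr).
\]
Let $m'$ attain the infimum defining $M$ within an additive $1$. Put
$m_0=\lceil\sqrt{\max\{B,1\}T/A}\rceil\le T$ and $m=\min\{m',m_0\}$. Then
\[
 Am\min\{B,1\}\le A+D_B,\qquad BT/m\le BT/m'+D_B,\qquad mQ_m\le3m'Q_{m'}.
\]
This proves $\E[R_T]\le C\ell^{5/2}\Xst$ in both models.

\emph{The total-mass rate.} In the bounded model, take $\kappa=1$ and
$\Gamma=24A+\sqrt{W/m}$. Calibration uses no rounds. The second claim of
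Lemma~\ref{lem:learn} and Lemma~\ref{lem:audit} give
\[
 \E[R_T]\le C\ell\bigl(Am+\sqrt{mW}+BT/m\bigr).
\]
Choose $m=1$ if $B=0$. Otherwise choose
$m=\lceil\min\{\sqrt{BT/A},(B^2T^2/W)^{1/3}\}\rceil\le T$, omitting the
second entry if $W=0$. The result is at most $C\ell\,\Xtot$. The learner
uses the better of the two tunings, and $R_T\le T$ always holds.
\end{proof}

\section{Implications for particular budgets}
\label{sec:implications}

\begin{corollary}[Four conventions]
\label{cor:four}
For the envelope, peak, per-arm and total budgets, Theorem~\ref{thm:main}
holds with the values of $M$ in Table~\ref{tab:four}.
\end{corollary}
\begin{proof}
Assume $W>0$. Directly from the constraints, $Q_k$ equals $W/A$,
$\lfloor T/k\rfloor W/T$, $kW/A$ and $W$, respectively. So $AmQ_m/W$ has
order $m$, $\max\{A,m\}$, $\min\{m^2,Am\}$ and $Am$. Minimizing over $m$
gives the first, second and fourth rows. For the third, put $x=BT/\sqrt W$.
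Then
\[
 M/\sqrt W\asymp\min\{1+\sqrt x,\ \sqrt A+(Ax)^{1/3}\}
 \asymp1+\min\{\sqrt x,(Ax)^{1/3}\},
\]
because $(Ax)^{1/3}<\sqrt x$ forces $x>A^2$, and hence $(Ax)^{1/3}>A$.
\end{proof}

\begin{corollary}[When the shape is irrelevant]
\label{cor:window}
If $B\ge1$ or $B\le A/T$, then every symmetric budget satisfies
\[
 c\min\{T,\Xtot\}\le\fR_{\rm bd}(\cV,B)\le C\ell\min\{T,\Xtot\}.
\]
\end{corollary}
\begin{proof}
In both ranges $\sqrt{ABT}\le A+D_B$. Since $W\le2AQ_m$, we also have
$M\ge c(\sqrt W+(WBT)^{1/3})$. Thus $\Xtot\le C\Xst$, and
Theorem~\ref{thm:main} gives the lower bound. The upper bound is the
total-mass tuning above.
\end{proof}

\paragraph{A plateau under the total budget.}
For the envelope budget $\Xst\le C\Xtot$, and setting $W=AQ$ recovers the
rate \eqref{eq:envelope}. For the total budget, the bounded rate is
\[
 \min\Bigl\{T,\ A+D_B+\sqrt W+(WBT)^{1/3}
 +\min\bigl\{\sqrt{ABT},\ \sqrt{AW}+(AWBT)^{1/3}\bigr\}\Bigr\}.
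\]
Neither substitution $Q=W$ nor $Q=W/A$ in \eqref{eq:envelope} gives this
expression. Fix $A/T\le B\le1$ and increase $W$ from zero. The regret first
rises to order $\sqrt{ABT}$, so the gain from a small variation budget is
lost. It stays at that order throughout $\sqrt{ABT}\le W\le A\sqrt{ABT}$,
and then rises again. The plateau begins when the rare payoffs of
Appendix~\ref{app:lower} reach the top of the reward range.

\paragraph{The cost of forgetting.}
Algorithm~\ref{alg:main} restarts $m$ times at a variance cost of
$\sqrt{AmQ_m}$, up to logarithms. A policy that keeps nothing across
restarts faces $Q_1$ in place of $Q_m$. Under the peak budget, $Q_1$ is
larger by a factor of order $\min\{m,A\}$.

\begin{proposition}[Restarting from scratch]
\label{prop:forget}
Let $m\le T/A$. Suppose a policy discards all past observations at the
start of each of $m$ blocks of length $\lfloor T/m\rfloor$. Its worst-case
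expected regret is at least $c\min\{Am,\sqrt{AmQ_1}\}$ in the bounded model
and at least $c\min\{T,\sqrt{AmQ_1}\}$ in the finite-variance model, even
when the means are constant.
\end{proposition}
The proof is at the end of Appendix~\ref{app:lower}.

\section{Related work}
\label{sec:related}
Table~\ref{tab:compare} compares the guarantees at one parameter setting.
To apply \eqref{eq:envelope} to the peak, per-arm or total budget, one must
take $Q=W$, since each of them contains an array with that envelope.

\begin{table}[H]
\centering\small
\caption{Bounded rewards with $T=A^3$ and $W=1/B=A^{6/5}$, omitting
logarithms. The first three rows are upper bounds. The last row is the
minimax rate.}
\label{tab:compare}
\begin{tabular}{lllll}
\toprule
Guarantee & Envelope & Peak & Per-arm & Total\\
\midrule
\cite{wei2016}, Theorem 3.1
 & $A^{31/15}$ & $A^{31/15}$ & $A^{31/15}$ & $A^{31/15}$\\
$\Xtot$, from restarts with the regularizer of \cite{bubeck2018}
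 & $A^{7/5}$ & $A^{7/5}$ & $A^{7/5}$ & $A^{7/5}$\\
\cite{zhang2026}, Theorem 4.1
 & $A$ & $A^{4/3}$ & $A^{4/3}$ & $A^{4/3}$\\
Theorem~\ref{thm:main}
 & $A$ & $A^{11/10}$ & $A^{6/5}$ & $A^{4/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Variance and variation budgets.}
The variation-budget model is due to \cite{besbes2014}. For total variance
$W$, Theorem~3.1 of \cite{wei2016} gives
$\widetilde O((A^2WVT)^{1/3}+\sqrt{AVT})$, where the variation $V\le1+B$
includes the initial mean vector. Their Theorem~4.3 gives a lower bound of
order $(WVT)^{1/3}+\sqrt{VT}$, presented for two arms. Theorem~4.1 of
\cite{zhang2026} is the closest result to ours, and its proof restarts the
learner of \cite{ito2021}. Variance-dependent bounds for drifting linear
bandits appear in \cite{wang2025}. Each of these papers works with one
variance convention. We are not aware of an earlier characterization across
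conventions.

\paragraph{Data-dependent static regret.}
Bubeck, Cohen and Li \cite{bubeck2018} introduced the combination of
entropy and logarithmic barrier. Their Theorem~2 bounds static regret by
the square root of the total quadratic variation of bounded losses, plus a
term linear in $A$, up to logarithms. This is the origin of the arm-free
term $\sqrt W$. Barrier weights that depend on the arm appear in
\cite{agarwal2017,wei2018}. Centering all loss estimates at one common
value appears in \cite{bubeck2019}, whose algorithm M.~Zhang
\cite{mzhang2026} recently showed to have a second-order path-length bound.
That bound takes a maximum over arms inside the sum over rounds, as the
envelope does.

\paragraph{Truncation and rare payoffs.}
The estimator in Lemma~\ref{lem:calibration} is of Catoni's type
\cite{catoni2012}. Truncation and rare-payoff alternatives are standard for
heavy-tailed bandits \cite{bubeck2013} and for adaptation to an unknown
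range or unknown moments \cite{hadiji2023,genalti2026}. Our lower bound
adds a rotation of the hidden arm, which keeps the variance on a few
staircases.

\paragraph{Random checks and long-term memory.}
Checking discarded arms at random scales is central to
\cite{auer2019,wei2021}, where it detects changes in the means. Our audit
serves to allocate clipping widths. Favoring arms that were useful before
goes back to \cite{bousquet2002}, with bandit versions in
\cite{zheng2019,azizi2022}. Those works benefit when few distinct arms are
ever optimal. Here the number of optimal arms is unrestricted, and memory
prevents one noisy arm from hiding repeatedly.

\section{Conclusion}
Up to logarithms, a symmetric variance budget affects minimax dynamic
regret only through its total mass and its mass on staircases. For bounded
rewards the total mass suffices outside the window $A/T<B<1$. Inside that
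window, and for unbounded rewards, budgets with the same total mass can
have polynomially different rates. One policy with learned clipping widths
attains all of them under suitable tuning. The correct power of the
logarithm, and the rates for budgets that distinguish between arms, are
left open.

\appendix
\section{Oblivious lower bounds}
\label{app:lower}
Write $\fR$ for the minimax value in the model under consideration. Every
construction draws its reward laws before the interaction, and every
environment it can produce satisfies both budgets. A lower bound on average
regret therefore bounds $\fR$ from below.

Fix an integer $1\le m\le T/A$, and put $h=\lfloor T/m\rfloor$, so that
$h\ge A$ and $mh\ge T/2$. We use $m$ blocks of $h$ rounds. Any remaining
rounds have deterministic rewards equal to the means of the last block. We
read $B/(m-1)$ as $+\infty$ when $m=1$.

\subsection{Deterministic rewards and uniform noise}
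We use two results of \cite{zhang2026}. Its Theorem~3.1 states that the
minimax regret over deterministic reward arrays in $[0,1]$ with
$\Delta\le B$ has order $\min\{T,A+D_B\}$. Since $0\in\cV$, both models
satisfy
\begin{equation}
 \fR\ge c\min\{T,A+D_B\}.
 \label{eq:lowdet}
\end{equation}

Its Lemma~B.1 concerns one block of $h\ge A$ rounds, with $s\in(0,1/2]$ and
$0<\epsilon\le\min\{s/2,(s/4)\sqrt{A/h}\}$. All rewards take the values
$1/2\pm s$. One uniformly random arm has mean $1/2+\epsilon$, and the others
have mean $1/2$. The lemma states that every policy whose initial state is
independent of that arm has expected regret at least $\epsilon h/4$.

Apply this independently in the $m$ blocks, with $s^2=W/(AT)$ and
$\epsilon=\min\{B/(m-1),(s/4)\sqrt{A/h}\}$. The variances are at most
$s^2$, so they are admissible by Lemma~\ref{lem:budget}. The variation is at
most $(m-1)\epsilon\le B$, and the regret is at least $\epsilon T/8$. Hence
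\begin{equation}
 \fR_{\rm bd}\ge c\min\{BT/(m-1),\ \sqrt{mW}\},
 \label{eq:lowuniform}
\end{equation}
which is also trivially true when $\epsilon=0$.

\subsection{Rare payoffs on a staircase}

\begin{lemma}[One rare-payoff block]
\label{lem:rare}
Let $J>0$ and $p=A/(8h)$. In a block of $h\ge A$ rounds, draw a hidden arm
uniformly from a set of $A'>A/2$ arms, independently of the policy's
initial state. The hidden arm pays $J$ with probability $p$, and all other
rewards are zero. Then the expected regret is at least $AJ/32$.
\end{lemma}
\begin{proof}
Fix the policy's state and randomness. Let $n_a$ count its pulls of arm $a$
when every observed reward is zero. The actual run follows this sequence
until the first nonzero reward. The mean of $n_a$ at the hidden arm is at
most $h/A'$, so a nonzero reward is seen with probability at most
$ph/A'\le1/4$. As $A'\ge2$, the hidden arm is pulled at most
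$h/A'+h/4\le3h/4$ times in expectation. The regret is at least
$pJh/4=AJ/32$.
\end{proof}

\begin{lemma}[Rotating the hidden arm]
\label{lem:rotate}
For every integer $1\le m\le T/A$,
\begin{align}
 \fR_{\rm fv}&\ge c\min\{T,\ BT/(m-1),\ \sqrt{AmQ_m}\},
 \label{eq:lowfv}\\
 \fR_{\rm bd}&\ge c\min\{T,\ BT/(m-1),\ \sqrt{AmQ_m},\ Am\}.
 \label{eq:lowbd}
\end{align}
\end{lemma}
\begin{proof}
Let $y$ be half the relevant minimum, assume $y>0$, and put $J=y/(Am)$. In
the bounded case $J\le1$. Since $p\le Am/(4T)$,
\begin{equation}
 pJ\le\frac y{4T},\qquad pJ^2\le\frac{y^2}{4AmT}.
 \label{eq:moments}
\end{equation}
In each block use Lemma~\ref{lem:rare}, drawing the hidden arm uniformly
among the arms that have been hidden fewer than $r'=\lceil2m/A\rceil$
times. At most $(m-1)/r'<A/2$ arms are excluded. The lemma applies
conditionally on the earlier hidden arms and observations, so the total
expected regret is at least $y/32$.

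By \eqref{eq:moments}, the means lie in $[0,1]$, the variation is at most
$(m-1)pJ\le B$, and every variance is at most $Q_m/(16T)$. Put
$k=\min\{m,A\}$. The cells with nonzero variance lie in distinct rounds and
meet at most $k$ arms. Since $r'\le3m/k$, each arm has at most
$r'h\le6\lfloor T/k\rfloor$ of them. They split into six $k$-staircases
$E_1,\ldots,E_6$, so the variance array is dominated by
\[
 \frac16\sum_{i=1}^6\frac{Q_k}T\ind_{E_i}.
\]
This array lies in $\cV$ by Lemma~\ref{lem:budget} and convexity.
\end{proof}

\subsection{Choosing the number of blocks}
\begin{proof}[Lower bounds in Theorem~\ref{thm:main}]
Suppose a nonnegative function $f$ on the positive integers satisfies
$\fR\ge c\min\{T,BT/(m-1),f(m)\}$ for all $m\le m_1=\lfloor T/A\rfloor$.
We claim that
\[
 \fR\ge c'\min\{T,\Phi\},\qquad \Phi=\inf_m\{BT/m+f(m)\}.
\]
If $f(m_1)<BT/m_1$, then $\Phi\le4AB$. Since $\min\{T,AB\}\le A+D_B$, the
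claim follows from \eqref{eq:lowdet}. Otherwise let $m\le m_1$ be the least
integer with $f(m)\ge BT/m$. Evaluating at $m$ gives $\Phi\le2f(m)$. If
$m>1$, evaluating at $m-1$ gives $\Phi\le2BT/(m-1)$. The hypothesis at this
$m$ proves the claim.

In the finite-variance model, apply the claim to \eqref{eq:lowfv}, where
$\Phi=M$. Together with \eqref{eq:lowdet}, this gives
$\fR_{\rm fv}\ge c\min\{T,\Xst\}$.

In the bounded model, apply it to \eqref{eq:lowuniform} with
$f(m)=\sqrt{mW}$, where $\Phi\ge c(\sqrt W+(WBT)^{1/3})$. Apply it also to
\eqref{eq:lowbd} with $f(m)=\min\{Am,\sqrt{AmQ_m}\}$, where
$\Phi\ge\min\{\sqrt{ABT},M\}$. Combining both with \eqref{eq:lowdet},
\[
 \fR_{\rm bd}\ge c\min\bigl\{T,\ A+D_B+\sqrt W+(WBT)^{1/3}
 +\min\{\sqrt{ABT},M\}\bigr\}.
\]
The sum is at least $\Xst$ if $M\le\sqrt{ABT}$, and at least $\Xtot$
otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
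Let $y$ be the relevant minimum in the statement, so that $y\le T$. Assume
$y>0$ and put $J=y/(Am)$. Draw one hidden arm uniformly from $[A]$ and use
it in every block. The means are constant. By \eqref{eq:moments}, the
variances are at most $Q_1/T$, and they lie on a single arm. They are
admissible by Lemma~\ref{lem:budget}. At each restart the policy's state is
independent of the hidden arm, so Lemma~\ref{lem:rare} applies to every
block and gives total regret at least $y/32$.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{agarwal2017}
A.~Agarwal, H.~Luo, B.~Neyshabur and R.~E. Schapire.
Corralling a band of bandit algorithms. \emph{COLT}, 2017.

\bibitem{auer2019}
P.~Auer, P.~Gajane and R.~Ortner.
Adaptively tracking the best bandit arm with an unknown number of
distribution changes. \emph{COLT}, 2019.

\bibitem{azizi2022}
M.~Azizi, T.~Duong, Y.~Abbasi-Yadkori, A.~Gy\"orgy, C.~Vernade and
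M.~Ghavamzadeh.
Non-stationary bandits and meta-learning with a small set of optimal arms.
arXiv:2202.13001, 2022.

\bibitem{besbes2014}
O.~Besbes, Y.~Gur and A.~Zeevi.
Stochastic multi-armed-bandit problem with non-stationary rewards.
\emph{NeurIPS}, 2014.

\bibitem{bousquet2002}
O.~Bousquet and M.~K. Warmuth.
Tracking a small set of experts by mixing past posteriors.
\emph{Journal of Machine Learning Research}, 3, 2002.

\bibitem{bubeck2013}
S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi.
Bandits with heavy tail.
\emph{IEEE Transactions on Information Theory}, 59(11), 2013.

\bibitem{bubeck2018}
S.~Bubeck, M.~B. Cohen and Y.~Li.
Sparsity, variance and curvature in multi-armed bandits.
\emph{ALT}, 2018. arXiv:1711.01037.

\bibitem{bubeck2019}
S.~Bubeck, Y.~Li, H.~Luo and C.-Y. Wei.
Improved path-length regret bounds for bandits. \emph{COLT}, 2019.

\bibitem{catoni2012}
O.~Catoni.
Challenging the empirical mean and empirical variance: a deviation study.
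\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et
Statistiques}, 48(4), 2012.

\bibitem{genalti2026}
G.~Genalti and A.~M. Metelli.
Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

\bibitem{hadiji2023}
H.~Hadiji and G.~Stoltz.
Adaptation to the range in $K$-armed bandits.
\emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{ito2021}
S.~Ito.
Parameter-free multi-armed bandit algorithms with hybrid data-dependent
regret bounds. \emph{COLT}, 2021.

\bibitem{wang2025}
Z.~Wang, J.~Xie, Y.~Chen, J.~C.~S. Lui and D.~Zhou.
Variance-dependent regret bounds for non-stationary linear bandits.
\emph{AISTATS}, 2025. arXiv:2403.10732.

\bibitem{wei2016}
C.-Y. Wei, Y.-T. Hong and C.-J. Lu.
Tracking the best expert in non-stationary stochastic environments.
\emph{NeurIPS}, 2016. arXiv:1712.00578.

\bibitem{wei2018}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

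\bibitem{wei2021}
C.-Y. Wei and H.~Luo.
Non-stationary reinforcement learning without prior knowledge: an optimal
black-box approach. \emph{COLT}, 2021.

\bibitem{mzhang2026}
M.~Zhang.
Toward optimal second-order path-length guarantee for adversarial
multi-armed bandits. arXiv:2608.15996, 2026.

\bibitem{zhang2026}
X.~Zhang.
Variance-aware non-stationary bandits: all-budget regret bounds and
adaptation costs. arXiv:2610.26116, 2026.

\bibitem{zheng2019}
K.~Zheng, H.~Luo, I.~Diakonikolas and L.~Wang.
Equipping experts/bandits with long-term memory. \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
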